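# On the Cost of Overlaying Excess-Mass Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to rank unlabeled observations by abnormality is to estimate density level sets one level at a time and then overlay them. Goix, Sabourin and Clémençon (2015) overlay empirical excess-mass clusters by cumulative unions. They state a uniform rate $n^{-1/2}$ for the resulting Excess-Mass curve whenever the class of candidate sets contains the true level sets and has Rademacher averages of order $n^{-1/2}$. We show that under these assumptions their algorithm can be inconsistent. With the best grid of levels, its worst-case rate is exactly $n^{-1/4}$, and for VC classes it is exactly $n^{-1/3}$. No other fixed rule for combining the clusters point by point recovers the stated rate: the best possible is exactly $n^{-1/2}\log n$. This is attained by the silhouette, which simply omits the unions, and which is minimax optimal over VC classes. The upper bounds need no condition on the support or the tails.

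## 1 Introduction

When alarms are too numerous for all of them to be inspected, one needs an ordering of the observations, from the most suspicious to the least. Given a sample $X_1,\dots,X_n$ with density $f$, the aim is to build a *scoring function* whose level sets resemble those of $f$. A common strategy has two stages. First, a level set is estimated separately at each level of a grid. The estimates need not be nested, so a second stage merges them into one score.

Goix, Sabourin and Clémençon [6] proposed the Excess-Mass (EM) curve as a criterion for this problem. A main argument in its favor is that the second stage should then be free: cumulative unions of empirical excess-mass maximizers are claimed to be maximizers again. This leads to a rate $n^{-1/2}$, against $n^{-1/4}$ for the earlier Mass-Volume approach [2]. The argument is valid when the candidate sets are stable under unions and intersections. Stability is not among the assumptions of [6], and it fails for balls, boxes and ellipsoids.

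We determine the cost of the second stage in general. The table gives the worst-case uniform error of the EM curve. Every entry is proved as both an upper and a lower bound, up to constant factors.

| Second stage | Assumptions of [6] | VC classes |
|---|---|---|
| Cumulative unions, best grid | $n^{-1/4}$ | $n^{-1/3}$ |
| Best overlay rule, best grid | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| Unrestricted procedure | $n^{-1/2}$ | $n^{-1/2}$ |

An overlay rule is any fixed way of computing the score of a point from the list of estimated sets that contain it. The first two rows are our contribution. The third is elementary and serves as a benchmark.

Section 2 recalls the framework and earlier work, and Section 3 defines overlay rules. Cumulative unions are treated in Section 4 and arbitrary rules in Section 5. The proofs are gathered under Technical Details.

## 2 Background and related work

Let $F$ be a distribution on $\mathbb R^d$ with density $f$ with respect to Lebesgue measure $\lambda$, and let $F_n$ be the empirical measure of an i.i.d. sample. For $t>0$, put $H_t=F-t\lambda$ and $H_{n,t}=F_n-t\lambda$. The optimal EM curve and the EM curve of a Borel score $s\ge0$ are
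$$EM^*(t)=\int(f-t)_+\,d\lambda,\qquad EM_s(t)=\sup_{u>0}H_t(\{s\ge u\}).$$
The loss of a set at level $t$ and the error of a score are
$$\ell_t(A)=EM^*(t)-H_t(A)=\int_A(t-f)_++\int_{A^c}(f-t)_+,\qquad \mathcal E(s)=\sup_{t>0}\,\{EM^*(t)-EM_s(t)\}.$$

Let $\mathcal G$ be a class of Borel sets. We use the assumptions of [6], with the bound on $f$ normalized and the constant in $\mathbf A_4$ named.

- $\mathbf A_1$: $f\le1$.
- $\mathbf A_2$: $\mathbb P(f(X)=y)=0$ for all $y\ge0$.
- $\mathbf A_3$: for each $t>0$, some $\Omega^*_t\in\mathcal G$ equals $\{f\ge t\}$ up to a null set.
- $\mathbf A_4$: $\mathbb E\sup_{G\in\mathcal G}|\sum_{i\le m}\epsilon_i\mathbf 1_G(X_i)|\le\kappa\sqrt m$ for all $m\ge1$, where the $\epsilon_i$ are independent random signs.

A *grid* is a sequence of levels $t_1>t_2>\dots>0$ that is finite or tends to $0$. If it has $N$ terms, we set $t_{N+1}=0$. An *empirical cluster* $\tilde\Omega_k$ is a maximizer of $H_{n,t_k}$ over $\mathcal G$. As in [6], maximizers are assumed to exist and the usual measurability conditions to hold. All our results are valid however ties are broken.

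Write $r_k=\ell_{t_k}(\tilde\Omega_k)$ and $\Delta_n=\sup_{\mathcal G}|F_n-F|$. Assumptions $\mathbf A_3$, $\mathbf A_4$ and symmetrization give
$$r_k\le(F_n-F)(\tilde\Omega_k)-(F_n-F)(\Omega^*_{t_k})\le2\Delta_n,\qquad\mathbb E\Delta_n\le2\kappa/\sqrt n.\tag{1}$$

Excess-mass estimation at one level is studied in [11, 13], and its cube-root behavior in [1, 7]. Overlaying with a union step is used for bipartite ranking in [4] and for Mass-Volume curves in [2, 3]. These papers prove upper bounds, and we know of no earlier lower bound for the overlay stage. The integral of the indicators of the empirical clusters is the *silhouette* [11, 14], which has been studied as a density estimator. Its supervised counterpart is the probing reduction [8], which bounds a squared error by an average of classification regrets.

In supervised learning, omniprediction algorithms [5, 12] obtain one score that competes with a VC class at all thresholds, at rate $n^{-1/2}$ up to logarithms and without $\mathbf A_3$. The method of [5] also merges one classifier per threshold, but it learns the merging step from data. Theorem 3 shows that under $\mathbf A_1$–$\mathbf A_4$ a fixed merging rule cannot be rate-optimal.

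## 3 Overlay rules

**Definition 1 (Overlay rule).** An overlay rule consists of a grid and a nonnegative Borel function $\psi$ of a binary sequence. Both may depend on $n$, but not on the data, $f$ or $\mathcal G$. The rule outputs
$$s(x)=\psi\big((\mathbf 1_{\tilde\Omega_k}(x))_k\big).$$

The two main examples are
$$s^\cup=\sum_k(t_k-t_{k+1})\mathbf 1_{\tilde\Omega_1\cup\dots\cup\tilde\Omega_k},\qquad s^+=\sum_k(t_k-t_{k+1})\mathbf 1_{\tilde\Omega_k}.$$
The first is the output of Algorithm 1 of [6], and $\{s^\cup\ge u\}=\bigcup_{t_k\ge u}\tilde\Omega_k$. The second is the discretized silhouette. They coincide when the clusters are nested.

The *geometric grid of step $\eta$* is $t_k=(1+\eta)^{1-k}$, $k\ge1$. Up to the choice of $t_1$ and a truncation, [6] uses this grid with $\eta=n^{-1/2}$.

**Definition 2 (Models).** Fix $\kappa\ge6$ and $V\ge4$. The model $\mathcal M_R$ consists of all pairs $(f,\mathcal G)$ that satisfy $\mathbf A_1$–$\mathbf A_4$. The model $\mathcal M_{VC}$ consists of all pairs that satisfy $\mathbf A_1$–$\mathbf A_3$ and for which $\mathcal G$ has VC dimension at most $V$.

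Throughout, $n$ is large enough, and $c$, $C$ and the constants in $\asymp$ are positive and depend at most on $\kappa$ and $V$. All lower bounds use compactly supported densities on the line.

**Remark 1 (Monotonicity).** Proposition 3 of [6] asserts that unions of empirical clusters are empirical clusters. Its proof bounds $H_{n,t}$ at a union and at an intersection by the maximum over $\mathcal G$, which requires these sets to belong to $\mathcal G$. This holds for the $\sigma$-algebras used in the simulations of [6], and our counterexamples do not affect that case.

## 4 The rate of cumulative unions

**Theorem 1 (Exact rates for unions).** We have
$$\inf_{\rm grids}\ \sup_{\mathcal M_R}\mathbb E\,\mathcal E(s^\cup)\asymp n^{-1/4},\qquad\inf_{\rm grids}\ \sup_{\mathcal M_{VC}}\mathbb E\,\mathcal E(s^\cup)\asymp n^{-1/3}.$$
The rates are attained by the geometric grids of steps $n^{-1/4}$ and $n^{-1/3}$ respectively.

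A set that overfits the sample can carry some useless volume and still be a maximizer. If this volume sits in a different place at each level, the unions accumulate it. A coarser grid limits the accumulation but adds a discretization error.

Two classes exhibit this for the triangular density $f_0(x)=(1-|x|)_+$.

**Example 1.** Let $\Lambda$ be a set of integers, all at least $64$, whose consecutive elements have ratio at least $16$. Put
$$Q_m=[1-2/\sqrt m,\,1],\qquad W_{m,j}=2+\tfrac{j-1}m+[0,\,j^2/m^3).$$
The class $\mathcal G_\Lambda$ consists of the sets $[-a,a]$ and $[-a,a]\cup S\cup W_{m,j}$, where $a\in[0,1]$, $m\in\Lambda$, $1\le j\le m$, and $S\subset Q_m$ has at most $j$ points.

**Example 2.** The class $\mathcal G_2$ is the following two-parameter family of unions of two intervals:
$$G_{a,b}=[-a,b]\cup\big[2+a,\ 2+a+(a-b)^2\big),\qquad a,b\in[0,1].$$

The constants in [6] may depend on $(f,\mathcal G)$, so it matters that the failure occurs for a fixed pair.

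**Theorem 2 (Fixed counterexamples).** Let $f=f_0$. Use the grid $t_k=t_1(1+n^{-1/2})^{1-k}$ of [6], with $t_1\ge3/4$, either infinite or stopped below $1/2$.

1. For $\Lambda=\{16^l:l\ge2\}$, the pair $(f_0,\mathcal G_\Lambda)$ is in $\mathcal M_R$, and $\mathbb P(\mathcal E(s^\cup)\ge c)\to1$ along $n=256^l$.
2. The pair $(f_0,\mathcal G_2)$ is in both models, and $\mathbb E\,\mathcal E(s^\cup)\ge cn^{-1/3}$.
3. Consider the variant of Algorithm 1 of [6] that maximizes $H_{n,t_k}$ over the members of $\mathcal G$ containing the previous set. For $(f_0,\mathcal G_2)$, its error is at least $1/128$ with probability tending to one.

In each case the loss occurs at the level $t=1/4$.

## 5 Extensions: arbitrary rules

### 5.1 A lower bound for all overlay rules

One might replace unions by intersections, majority votes or a more elaborate decoding of the membership pattern. None of these gives the rate $n^{-1/2}$.

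**Theorem 3 (Lower bound).** For every overlay rule,
$$\sup_{\mathcal M_R}\mathbb E\,\mathcal E(s)\ge c\,\frac{\log n}{\sqrt n}.$$

The proof uses regions that enter the empirical cluster, leave it and enter again as the level decreases. Such a pattern is compatible with a high density and with a low one, so the rule must guess. We arrange for order $\log n$ such regions, at different scales. The clusters misclassify them at different levels, but the wrong guesses all count at one common level.

### 5.2 The silhouette

**Theorem 4 (Matching upper bounds).** On the geometric grid of step $n^{-1/2}$,
$$\sup_{\mathcal M_R}\mathbb E\,\mathcal E(s^+)\le C\frac{\log n}{\sqrt n},\qquad\sup_{\mathcal M_{VC}}\mathbb E\,\mathcal E(s^+)\le\frac C{\sqrt n}.$$

Deleting the union step from the algorithm of [6] therefore gives a rate-optimal overlay rule in both models.

### 5.3 Unrestricted procedures

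**Proposition 1 (Benchmark).** Over all procedures that may use the sample and $\mathcal G$ freely, the minimax value of $\mathbb E\,\mathcal E$ is of order $n^{-1/2}$ in both models.

## 6 Conclusion

Merging separately estimated level sets has a statistical cost, also for the Excess-Mass criterion. Cumulative unions lose a power of $n$. Under the assumptions of [6], their best rate is the $n^{-1/4}$ that the criterion was meant to improve on. The silhouette loses one logarithm, which no overlay rule can avoid, and it loses nothing for VC classes. Our classes were constructed for the purpose, and we leave open the rate of cumulative unions for particular classes such as ellipsoids.

## Technical Details

By Doob's inequality, a class totally ordered by inclusion (a *chain*) satisfies $\mathbf A_4$ with constant $2$.

### A. Upper bounds

**Lemma 1 (From sets to scores).** Suppose $f\le1$, and use the geometric grid of step $\eta\le1/16$. Then
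$$\mathcal E(s^\cup)\le\eta+\sup_k\sum_{i\le k}(1+\eta)^{i-k}r_i,\qquad\mathcal E(s^+)\le17\eta+4\sup_k\sum_iw_{k,i}r_i,$$
where the deterministic weights $w_{k,i}\ge0$ satisfy $\sum_iw_{k,i}\le C\log(1/\eta)$ and $\sum_iw_{k,i}^{4/3}\le C$.

*Proof.* For $t>1$ the empty level set has zero loss. For $t\in[t_{k+1},t_k]$ we have $H_t\ge H_{t_k}$ and
$$EM^*(t)-EM^*(t_k)\le(t_k-t)\lambda(f>t)\le\eta.$$
Hence $\ell_t\le\ell_{t_k}+\eta$, and it suffices to treat $t=t_k$.

For $s^\cup$, use the level set $\bigcup_{i\le k}\tilde\Omega_i$. It contains $\tilde\Omega_k$, and $(t_k-f)_+\le(t_k/t_i)(t_i-f)_+$ for $i\le k$. This gives the first bound.

For $s^+$, use $A=\{s^+\ge t\}$. Put $m(u)=\max(|u-t|,\eta t)$ and
$$w_{k,i}=\int_{t_{i+1}}^{t_i}\frac{du}{m(u)}\ \text{ if }t_i\le t/\eta,\qquad w_{k,i}=t/t_i\ \text{ otherwise}.$$
Integration gives $\sum_iw_{k,i}\le C\log(1/\eta)$. Moreover, $w_{k,i}\le C/(1+|i-k|)$ when $|i-k|\le1/\eta$, and $w_{k,i}\le C\eta$ otherwise. So $\sum_iw_{k,i}^{4/3}\le C+C\eta^{1/3}\log(1/\eta)\le C$.

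Fix a point $x$ that $A$ misclassifies at level $t$, and put $y=f(x)$ and $\delta=|y-t|$. Points with $\delta<8\eta t$ have $\delta\le16\eta y$, so together they contribute at most $16\eta$ to $\ell_t(A)$. Assume now that $\delta\ge8\eta t$.

Let $e_i(x)=|y-t_i|$ if $\tilde\Omega_i$ misclassifies $x$ at level $t_i$, and $e_i(x)=0$ otherwise. Since $\int e_i=r_i$, it suffices to show that $\Sigma:=\sum_iw_{k,i}e_i(x)\ge\delta/4$. For $u\in(t_{i+1},t_i]$, write $i(u)=i$ and $z_u=\mathbf 1_{\tilde\Omega_i}(x)$, so that $s^+(x)=\int_0^1z_u\,du$.

*Case $y<t\le s^+(x)$.* If $x\in\tilde\Omega_i$ for some $t_i>t/\eta$, then $w_{k,i}e_i\ge\delta$. Otherwise consider $\{u>y+\delta/2:z_u=1\}$, which has length at least $\delta/2$. On this set $e_{i(u)}\ge u-y\ge m(u)$. So $\Sigma\ge\delta/2$.

*Case $s^+(x)<t<y<4t$.* The set $\{u<y-\delta/2:z_u=0\}$ has length at least $\delta/2$. On it, $y-u\ge\max(|u-t|,4\eta t)$, and
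$$t_{i(u)}-u\le\eta(t+|u-t|)\le(y-u)/2.$$
So $e_{i(u)}\ge m(u)/2$ and $t_{i(u)}<y\le t/\eta$. Hence $\Sigma\ge\delta/4$.

*Case $s^+(x)<t$ and $y\ge4t$.* The set $\{u\le2t:z_u=0\}$ has length at least $t$. On it, $m(u)\le t$ and $e_{i(u)}\ge y-5t/2\ge\delta/2$. So $\Sigma\ge\delta/2$. ∎

The next lemma is a localized VC bound in the spirit of [10]. Its proof uses the offset symmetrization of [9].

**Lemma 2 (Local deviations).** Let $\mathcal B\ni\emptyset$ be a class of subsets of a set $A$, of VC dimension at most $V$, and let $0<\gamma\le1$. Then
$$\mathbb E\sup_{\mathcal B}|F_n-F|^2\le\frac{CF(A)}n,\qquad\mathbb E\Big[\sup_{\mathcal B}\big(|F_n-F|-\gamma F\big)\Big]^4\le\frac{CF(A)}{n^3\gamma^2}.$$

*Proof.* Condition on the sample. Put $\nu=nF_n(A)$, $|B|=nF_n(B)$ and $Z(B)=\sum_i\epsilon_i\mathbf 1_B(X_i)$. We may suppose $\nu\ge1$, since otherwise $Z=0$.

The $L_2$ covering numbers of $\mathcal B$ at radius $\varepsilon<1$ are at most $C\varepsilon^{-2V}$ under any probability measure [15, Theorem 2.6.4]. Dudley's entropy bound for sub-Gaussian processes [15, Corollary 2.2.5] therefore gives
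$$\Big\|\sup_{|B|\le q}|Z(B)|\Big\|_6\le C\sqrt{q\log(e\nu/q)},\qquad0<q\le\nu.$$
The case $q=\nu$, symmetrization and $\mathbb E\nu=nF(A)$ prove the first claim.

Summing over $q=2^{-j}\nu$ shows that $\Gamma=\sup_{|B|\ge1}|Z(B)|\,|B|^{-1/3}\nu^{-1/6}$ satisfies $\|\Gamma\|_6\le C$. Maximizing over $|B|$ gives
$$Y:=\sup_B\big(3|Z(B)|-\gamma|B|\big)\le2\Gamma^{3/2}\nu^{1/4}\gamma^{-1/2},$$
so $\mathbb EY^4\le CnF(A)/\gamma^2$. Finally,
$$\pm(F_n-F)-\gamma F=(\pm1+\gamma/2)(F_n-F)-(\gamma/2)(F_n+F).$$
On the right, replace $F$ by an independent empirical measure, using Jensen's inequality. Swap the paired observations at random and separate the two samples. For either sign, the $L^4$ norm of the supremum over $\mathcal B$ is then at most $\|Y\|_4/n$. ∎

**Lemma 3 (Losses along the grid).** In $\mathcal M_{VC}$, on the geometric grid of step $\eta\le1/16$, there are nonnegative variables such that $r_k\le\alpha_k+\beta_k+\zeta$ for all $k$, and
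$$\mathbb E\sum_k\alpha_k^2\le C/n,\qquad\mathbb E\sum_k\beta_k^4\le C/(n^3\eta^2),\qquad\mathbb E\zeta\le Cn^{-3/4}.$$

*Proof.* Put $d_k=|\log(f/t_k)|$, so that $|f-t_k|\ge\frac12\min(1,d_k)f$. Let $J$ be the least integer with $2^J\eta\ge1$. Partition the space into
$$A_{k,0}=\{d_k\le\eta\},\qquad A_{k,j}=\{2^{j-1}\eta<d_k\le2^j\eta\}\ \ (1\le j\le J),\qquad A_{k,\infty}=\{d_k>2^J\eta\}.$$
Set $\gamma_0=0$, $\gamma_j=2^{j-3}\eta$ and $\gamma_\infty=1/4$. Then
$$r_k/2\ge\sum_j\gamma_jF\big((\tilde\Omega_k\triangle\Omega^*_{t_k})\cap A_{k,j}\big).$$
Let $Y_{k,j}$ be the supremum of $|F_n-F|-\gamma_jF$ over the sets $(G\setminus\Omega^*_{t_k})\cap A_{k,j}$, $G\in\mathcal G$, plus the same supremum over the sets $(\Omega^*_{t_k}\setminus G)\cap A_{k,j}$. Subtracting the last display from the first inequality in (1) gives $r_k\le2\sum_jY_{k,j}$.

For $j\le J$, a point lies in $A_{k,j}$ for at most $C2^j$ values of $k$. Hence $\sum_kF(A_{k,j})\le C2^j$. Lemma 2 gives the claim for $\alpha_k=2Y_{k,0}$. It also gives $\mathbb E\sum_kY_{k,j}^4\le C2^{-j}/(n^3\eta^2)$ for $1\le j\le J$. Minkowski's inequality then gives the claim for $\beta_k=2\sum_{j=1}^JY_{k,j}$.

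By $\mathbf A_2$ and $\mathbf A_3$, each set in the definition of $Y_{k,\infty}$ is a difference of two members of $\mathcal G$, outside a fixed null set. These differences form a class whose VC dimension is bounded in terms of $V$. Take for $\zeta$ four times the supremum of $|F_n-F|-F/4$ over that class, and apply Lemma 2 with $A=\mathbb R^d$. ∎

**Proof of Theorem 4 and of the upper bounds in Theorem 1.** In $\mathcal M_R$, Lemma 1 and (1) give
$$\mathbb E\,\mathcal E(s^\cup)\le\eta+\frac C{\eta\sqrt n},\qquad\mathbb E\,\mathcal E(s^+)\le17\eta+\frac{C\log(1/\eta)}{\sqrt n}.$$
Take $\eta=n^{-1/4}$ and $\eta=n^{-1/2}$ respectively.

In $\mathcal M_{VC}$, insert Lemma 3 into Lemma 1. Apply Hölder's inequality to the three terms, using the $\ell^2$, $\ell^{4/3}$ and $\ell^1$ norms of the weights. The weights for $s^\cup$ have $\ell^q$ norm at most $C\eta^{-1/q}$. Therefore
$$\mathbb E\,\mathcal E(s^\cup)\le\eta+C\big(\eta^{-1/2}n^{-1/2}+\eta^{-5/4}n^{-3/4}+\eta^{-1}n^{-3/4}\big),$$
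$$\mathbb E\,\mathcal E(s^+)\le17\eta+C\big(n^{-1/2}+\eta^{-1/2}n^{-3/4}+n^{-3/4}\log(1/\eta)\big).$$
Take $\eta=n^{-1/3}$ and $\eta=n^{-1/2}$ respectively. ∎

### B. Lower bounds for unions

Fix any grid. Let $h$ be the length of the longest open subinterval of $[1/2,3/4]$ that contains no level. Cutting $[1/2,3/4]$ into intervals of length $2h'$ and using every second one shows:

$(*)$ If $h\le h'\le1/16$, then $[1/2,3/4]$ contains at least $1/(32h')$ levels that are pairwise at least $2h'$ apart.

**Lemma 4 (Coarse grids).** If $h\ge192/\sqrt n$, some pair in both models has $\mathbb E\,\mathcal E(s^\cup)\ge h/96$.

*Proof.* Write the gap as $(\tau-\theta,\tau+\theta)$, and put $w=1/(2\tau)\in[2/3,1]$. Take $f(x)=\tau+\theta(1/2-|x|/w)$ on $[-w,w]$, and the chain $\mathcal G=\{[-a,a]:0\le a\le1\}$.

Since $\mathbb E\Delta_n\le4/\sqrt n$, we have $\Delta_n\le\theta/12$ with probability at least $1/2$. On this event, $r_k\le\theta/6\le\theta w/4$ for all $k$. The loss of $[-a,a]$ is at least $\theta a$ at levels above the gap, and at least $\theta(w-a)$ at levels below it. So every cluster has $a\le w/4$ or $a\ge3w/4$. Every level set of $s^\cup$ then has loss at least $\theta w/16\ge\theta/24$ at level $\tau$. ∎

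Both examples satisfy $\mathbf A_1$–$\mathbf A_3$. The class $\mathcal G_2$ has VC dimension at most $4$. Splitting at the origin into two chains gives $\mathbf A_4$ with constant $4$. In $\mathcal G_\Lambda$, for any sample size $n$, a set $S$ contains at most $\sqrt n+\sup_{m\in\Lambda,\,m>\sqrt n}nF_n(Q_m)$ sample points. The $Q_m$ are nested and $F(Q_m)=2/m$, so this quantity has mean at most $3\sqrt n$. Hence $\mathbf A_4$ holds with constant $5$.

Up to a null set, each member of either class has the form $[-a,b]\cup W$ with $W\subset[2,4]$. Let $U$ be the union of the parts $W$ of the clusters with $t_k\in[1/2,3/4]$. Let $\mathcal A=\{\Delta_n\le1/256\}$, so that $\mathbb P(\mathcal A^c)\le C/\sqrt n$.

**Lemma 5 (Accumulated volume).** In both examples, on $\mathcal A$, every cluster at a level $t\ge1/2$ has $a,b\le5/8$, and $\mathcal E(s^\cup)\ge\lambda(U)/128$.

*Proof.* If $\max(a,b)>5/8$, the loss at level $t$ exceeds $\frac12(1/8)^2=1/128$, which contradicts (1).

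Now consider the level $1/4$. For $u>1/2$, the set $\{s^\cup\ge u\}$ misses almost all of $\{5/8<|x|<3/4\}$. Its loss is at least $1/64\ge\lambda(U)/128$. For $u\le1/2$, it contains $U$, so its loss is at least $\lambda(U)/4$. ∎

**Lemma 6 (Example 1).** Suppose $m=\lfloor\sqrt n\rfloor\in\Lambda$ and $h\le1/16$. With probability tending to one, $\mathcal E(s^\cup)\ge c\min\{1,1/(h\sqrt n)\}$.

*Proof.* With probability tending to one, $\mathcal A$ holds, $Q_m$ contains at least $m$ sample points, and $Q_{16m}$ contains at most $m/4$. Work on this event, and let $t\in[1/2,3/4]$.

By Lemma 5, the central interval of a cluster is disjoint from every $Q_{m'}$, $m'\in\Lambda$. The remaining part therefore maximizes its own contribution to $H_{n,t}$. Any $m'\ne m$ contributes at most $m/(4n)$. The best contribution of $(m,j)$ is
$$j/n-tj^2/m^3.$$
This parabola has its vertex at $j_t=m^3/(2tn)\in[0.6m,m]$, and its maximum over integers is at least $(1/3-o(1))m/n$. So the cluster contains $W_{m,j}$ for some $j$ with $|j-j_t|\le1/2$. This interval has length at least $1/(4m)$.

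We have $|j_t-j_{t'}|\ge0.8m|t-t'|$. Levels at least $2/m$ apart thus give different values of $j$, and hence disjoint intervals. By $(*)$ with $h'=\max(h,1/m)$, we get $\lambda(U)\ge1/(128mh')$. Apply Lemma 5. ∎

**Lemma 7 (Example 2).** If $h\le n^{-1/3}$, then $\mathbb E\,\mathcal E(s^\cup)\ge cn^{-1/3}$.

*Proof.* Let $\theta=Kn^{-1/3}$, where the absolute constant $K\ge1$ is chosen below. Fix $t\in[1/2,3/4]$ and put $a_t=1-t$. Let $E_t$ be the event that every maximizer $G_{a,b}$ of $H_{n,t}$ satisfies
$$|a-b|\ge\theta/6,\qquad|a-a_t|\le3\theta.$$
We first show that $\mathbb P(E_t)\ge c$, by a change of measure.

Let $g$ equal $f_0+\theta$ on $[a_t-\theta,a_t+\theta]$, $f_0-\theta$ on the mirror image of this interval, and $f_0$ elsewhere. For $\theta\le1/8$, this is a density bounded by $1$. Put $u=a-a_t$, $v=b-a_t$ and $\rho^2=u^2+v^2$, and let $\chi$ be the projection onto $[-\theta,\theta]$. Under $g$,
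$$H_{n,t}(G_{a,b})-H_{n,t}(G_{a_t,a_t})=-\rho^2/2-t(u-v)^2+\theta\big(\chi(v)-\chi(u)\big)+\Xi(u,v),\tag{2}$$
where $\Xi$ is centered. Lemma 2 gives $\mathbb E_g\sup_{\rho\le r}\Xi^2\le Cr/n$.

As in [7], apply Chebyshev's inequality on $\{\rho\le\theta\}$ and on the shells $\{2^{j-1}\theta<\rho\le2^j\theta\}$. Except with probability $C\sum_j8^{-j}/(n\theta^3)$, we obtain
$$|\Xi(u,v)|\le\rho^2/4+\theta^2/50\quad\text{for all }u,v.$$
Choose $K$ so that this probability is at most $1/2$. When the bound holds, (2) is at least $\theta^2/5$ at $v=-u=\theta/5$. Every maximizer then satisfies
$$\theta^2/5\le-\rho^2/4+\theta\min(|u-v|,2\theta)+\theta^2/50,$$
which implies $E_t$. So $\mathbb P_g(E_t)\ge1/2$. Since $\int(g-f_0)^2/f_0\le11\theta^3$, the Cauchy–Schwarz inequality gives
$$\mathbb P_{f_0}(E_t)\ge\mathbb P_g(E_t)^2(1+11\theta^3)^{-n}\ge e^{-11K^3}/4.$$

By $(*)$ with $h'=4\theta$, there are at least $1/(128\theta)$ levels in $[1/2,3/4]$ that are $8\theta$ apart. For each such $t$, on $E_t$ the set $U$ contains an interval of length $\theta^2/36$ starting within $3\theta$ of $2+a_t$. These intervals are disjoint, so $\mathbb E\lambda(U)\ge c\theta$. Lemma 5 gives
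$$128\,\mathbb E\,\mathcal E(s^\cup)\ge\mathbb E\lambda(U)-2\mathbb P(\mathcal A^c)\ge cn^{-1/3}.\qquad∎$$

**Proof of the lower bounds in Theorem 1.** For $\mathcal M_R$, use Lemma 4 if $h\ge n^{-1/4}$, and otherwise Lemma 6 with $\Lambda=\{\lfloor\sqrt n\rfloor\}$. For $\mathcal M_{VC}$, use Lemma 4 if $h\ge n^{-1/3}$, and otherwise Lemma 7. ∎

**Proof of Theorem 2.** Here $h\le n^{-1/2}$, so parts 1 and 2 follow from Lemmas 6 and 7.

For part 3, work on $\mathcal A$. Every member of $\mathcal G_2$ contains $G_{0,0}=\{0\}$. The first selected set $G_{a,b}\ne\{0\}$ is therefore an unconstrained maximizer. It appears at a level at least $1/2$, because $\ell_t(\{0\})\ge1/16>2\Delta_n$ for $t\le3/4$. Hence $a\le5/8$.

Almost surely $a\ne b$. Indeed, if $a=b>0$, one of $\pm a$ is not a sample point. Moving that endpoint inward by a small $\varepsilon$ loses no observation and changes the volume by $-\varepsilon+\varepsilon^2<0$.

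Any $G_{a',b'}\supset G_{a,b}$ thus contains both $-a$ and $2+a$, which forces $a'=a$. So all selected sets miss $[-3/4,-5/8)$, and each has loss at least $1/128$ at level $1/4$. ∎

### C. Proof of Theorem 3

Fix an overlay rule. We construct a random pair $(f,\mathcal G)\in\mathcal M_R$ on which its average error is large. All $o(1)$ terms are uniform in the choices made.

**Step 1: levels.** Put
$$L=\lfloor\tfrac18\log_4n\rfloor,\qquad\delta_j=4^{-j}/2,\qquad\omega=n^{-1/4}.$$
Then $\delta_L\ge n^{-1/8}/2$, which is much larger than $\omega$. Signs $\sigma_1,\dots,\sigma_L\in\{\pm1\}$ will be chosen in Step 5. Define
$$y_1=5/8,\qquad y_{j+1}=y_j+\sigma_j\delta_j/2,\qquad I_j=[y_j-\delta_j,\,y_j+\delta_j].$$
The *nominal levels* are $\tau_{j,e}=y_j+e\delta_j$, for $j\le L$ and $e\in\{-1,0,1\}$. The interval $I_{j+1}$ is the middle half of the segment between $\tau_{j,0}$ and $\tau_{j,\sigma_j}$. The nominal levels lie in $[1/2,3/4]$ and are at least $\delta_L$ apart.

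**Step 2: density and class.** Draw independent variables $\xi_{j,e}$, uniform on $[1/\tau_{j,e},\,1/\tau_{j,e}+\omega]$. Place the following disjoint closed intervals on the line, each with constant density:

- $R_j$, for $j\le L$, of length $v_j=1/(4\delta_j\sqrt n)\le n^{-3/8}$ and density $\tau_{j,\sigma_j}$;
- $Q$, of mass $n^{-1/2}$ and density $1/4$;
- $3L$ *pilots* $P_{j,e}$, of mass $p$ and length $p\,\xi_{j,e}$, where $p\sim1/(3L)$ makes the total mass $1$.

The density of a pilot is within $\omega$ of its nominal level. To obtain $f$, multiply the density on each interval by an affine factor running from $1+1/n$ to $1-1/n$. This ensures $\mathbf A_2$, preserves the mass of each interval, and changes the density by at most $1/n$ in $L^1$.

For $0\le i\le3L$, let $B_i$ be the union of the $i$ pilots with the highest nominal levels. Put
$$D_i=B_i\cup\bigcup\{R_j:\ B_i\text{ contains an odd number of }P_{j,-1},P_{j,0},P_{j,1}\}.$$
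Let $\mathcal G$ consist of the level sets $\{f\ge t\}$, $t>0$, and the sets $D_i\cup S$, where $S\subset Q$ has at most $2\sqrt n$ points.

Assumptions $\mathbf A_1$–$\mathbf A_3$ hold. For $\mathbf A_4$ at sample size $m$, the level sets and the $B_i$ are two chains, which contribute at most $4\sqrt m$. The $R_j$ contribute at most $\sum_j\sqrt{mv_j}=o(1)\sqrt m$. The sets $S$ contribute at most $\min(2\sqrt n,m/\sqrt n)\le\sqrt{2m}$. The total is at most $6\sqrt m$, so $(f,\mathcal G)\in\mathcal M_R$.

**Step 3: every cluster has the form $D_i\cup S$.** With probability $1-o(1)$, the following hold:

- (a) $0.9\sqrt n\le nF_n(Q)\le2\sqrt n$;
- (b) $|F_n(I)-F(I)|\le0.01/\sqrt n$ for every interval $I$ inside a pilot;
- (c) $\sum_j\sup_I|F_n(I)-F(I)|\le0.01/\sqrt n$, where the $j$th supremum is over intervals $I\subset R_j$.

Here (a) follows from Chebyshev's inequality and (c) from Lemma 2. Statement (b) is the asymptotic equicontinuity of the uniform empirical process, since $p\to0$.

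Work on this event, and let $S_0$ be the set of sample points in $Q$. Fix $t>0$ and a level set $\Omega$ of $f$. If $\lambda(\Omega\cap Q)>0$, then $\Omega$ contains all the other intervals. It is then strictly beaten by $D_{3L}\cup S_0$, which contains the whole sample and has smaller volume. So suppose $\lambda(\Omega\cap Q)=0$. Almost surely, $\Omega\cap Q$ then contains no sample point.

Choose $i$ to maximize $H_{n,t}(B_i)$. By (b), the empirical density $F_n(P)/\lambda(P)$ of each pilot is within $2\omega$ of its nominal level. So $B_i$ contains all pilots with nominal level above $t+2\omega$, and none with nominal level below $t-2\omega$.

Within the pilots, $\Omega$ consists of some $B_l$ and possibly a subinterval of the next pilot. By (b), the value of $H_{n,t}$ on this part exceeds a convex combination of $H_{n,t}(B_l)$ and $H_{n,t}(B_{l+1})$ by at most $0.03/\sqrt n$. It is therefore at most $H_{n,t}(B_i)+0.03/\sqrt n$.

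Now consider the $R_j$. Let $E_j$ be the closed half of $I_j$ that does not contain $I_{j+1}$, together with the point $\tau_{j,\sigma_j}$. If $t$ is more than $2\omega$ away from $E_j$, the parity rule gives
$$R_j\subset D_i\iff\tau_{j,\sigma_j}>t.$$
The sets $E_j$ are at least $\delta_L>4\omega$ apart. Hence $D_i$ misclassifies at most one $R_j$, at a cost of at most $3\delta_jv_j=0.75/\sqrt n$. Allowing for (c) and the affine factor, and then using (a),
$$H_{n,t}(\Omega)\le H_{n,t}(D_i)+0.81/\sqrt n<H_{n,t}(D_i\cup S_0).$$
So at every level, every empirical cluster has the form $D_i\cup S$.

**Step 4: membership patterns.** If $P_{j,e}$ is the $i$th pilot, define
$$T_{j,e}=\frac{F_n(D_i)-F_n(D_{i-1})}{\lambda(D_i)-\lambda(D_{i-1})}=\frac{F_n(P_{j,e})\pm F_n(R_j)}{p\,\xi_{j,e}\pm v_j},$$
with the minus sign exactly when $e=0$. The denominator is positive.

The masses of the intervals do not depend on $\xi$, so their sample counts are independent of $\xi$. Condition on counts that satisfy the bounds in (b) and (c) for whole intervals. Then $1/T_{j,e}=\alpha\xi_{j,e}+\beta$, with constants satisfying
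$$|\alpha-1|+|\beta|=O(n^{-3/8}\log n)=o(\omega).$$
This has two consequences.

First, for each $j$, the law of $T_j=(T_{j,e})_e$ is within total variation $o(1)$ of the law of $(1/\xi_{j,e})_e$. The latter depends only on $j$ and $y_j$, and so does not depend on $\sigma_j,\dots,\sigma_L$.

Second, the $T_{j,e}$ are ordered like the nominal levels, and almost surely none is a grid level. The increment $H_{n,t}(D_i)-H_{n,t}(D_{i-1})$ has the sign of $T_{j,e}-t$. By Step 3, $P_{j,e}\subset\tilde\Omega_k$ exactly when $T_{j,e}>t_k$.

With probability $1-o(1)$, the score is therefore constant on $P_{j,0}$ and on $R_j$, with respective values
$$\phi_P(T_j)=\psi\big((\mathbf 1\{T_{j,0}>t_k\})_k\big),\qquad\phi_R(T_j)=\psi\big((\#\{e:T_{j,e}>t_k\}\bmod2)_k\big).$$

**Step 5: choice of signs.** Given $\sigma_1,\dots,\sigma_{j-1}$, let $\pi_j$ be the probability that $\phi_R\ge\phi_P$ at the random point $(1/\xi_{j,e})_e$. Set $\sigma_j=-1$ if $\pi_j\ge1/2$, and $\sigma_j=1$ otherwise.

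Call $j$ *inverted* if, of the two intervals $R_j$ and $P_{j,0}$, the one with lower density scores at least as high as the other. By Step 4, each $j$ is inverted with probability at least $1/2-o(1)$.

Let $t^*=y_{L+1}$. For every $j\le L$ we have $t^*\in I_{j+1}$. So $t^*$ separates the values of $f$ on $R_j$ from those on $P_{j,0}$, with a margin of at least $\delta_j/8$ on each side. If $j$ is inverted, every level set of $s$ either contains the interval of lower density or misses the one of higher density. Both have length at least $v_j$, so this costs at least $v_j\delta_j/8=1/(32\sqrt n)$ at level $t^*$. The intervals are disjoint, so these costs add:
$$\mathbb E\big[EM^*(t^*)-EM_s(t^*)\big]\ge\Big(\frac12-o(1)\Big)\frac L{32\sqrt n}\ge c\,\frac{\log n}{\sqrt n}.$$
The expectation includes $\xi$, so the same bound holds for some fixed value of $\xi$. ∎

### D. Proof of Proposition 1

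In $\mathcal M_{VC}$, the upper bound is Theorem 4. In $\mathcal M_R$, use the geometric grid of step $n^{-1/2}$. Among sequences $(G_k)$ in $\mathcal G$ that increase up to null sets, choose one that minimizes
$$\sup_k\{H_{n,t_k}(\tilde\Omega_k)-H_{n,t_k}(G_k)\}$$
to within $1/n$. The true level sets achieve at most $2\Delta_n$. Hence $\ell_{t_k}(G_k)\le4\Delta_n+1/n$ for all $k$. By the first paragraph of the proof of Lemma 1, the score $\sum_k(t_k-t_{k+1})\mathbf 1_{G_k}$ has error at most $4\Delta_n+2/\sqrt n$.

For the lower bound we use Le Cam's two-point method. Take $f_\pm(x)=1/2\pm\theta x$ on $[-1,1]$, with $\theta=1/(4\sqrt n)$. Let $\mathcal G$ consist of the intervals $[-1,a]$ and $[a,1]$, $|a|\le1$. Both pairs are in both models.

At level $1/2$ the optimal sets are $[0,1]$ and $[-1,0]$. Any two level sets of one score are nested. So the loss of the first under $f_+$ and the loss of the second under $f_-$ sum to at least $\theta\int_0^1x\,dx=\theta/2$. Since $\int(\sqrt{f_+}-\sqrt{f_-})^2\le8\theta^2/3$, the two sample laws are within total variation $1/2$. One of the two risks is therefore at least $\theta/8$. ∎
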